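# How Fast Does Pure Exploitation Learn in Linear RL? An Exact Decoy Criterion and a Linear-or-$\sqrt K$ Law for Greedy LSVI

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free reinforcement learning; linear Bellman completeness; greedy LSVI; decoys; convex duality; regret analysis.

## Summary

Saravanan and Salla (2026) trace the failure of GREEDY-LSVI to *decoys*: environments that reproduce the data of a suboptimal policy and make that policy optimal. Their geometric test for decoys is exact only under a closure assumption, and their regret bounds also require finite leverage. We remove both assumptions, on arbitrary standard Borel state spaces. The right question about a policy is whether its feature covariances span the mean features of a better policy. This leads to an exact decoy criterion, a dichotomy for each instance, and a regret law that holds with or without decoys.

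## Contribution(s)

1. We compute the smallest optimal value consistent with a policy's data, and characterize decoys by one convex feasibility problem per stage (Theorem 5.2).
   **Context:** Theorem 5.4 of Saravanan and Salla (2026) assumes that every action-sensitive null direction yields a decoy. We make no such assumption. We allow decoys any bounded rewards; confining them to $[0,1]$ makes the question NP-hard (Proposition 5.3).
2. On each instance, GREEDY-LSVI has $\widetilde O(\sqrt K)$ regret robustly to logarithmic errors in its regression objective if and only if the instance is decoy-free (Theorems 6.1 and 6.3).
   **Context:** The earlier lower bound concerns one example. The earlier upper bound needs strictly stronger hypotheses (Proposition 6.6).
3. On every instance, almost surely $\mathrm{Reg}(K)=\gamma_\infty K\pm\widetilde O(\sqrt K)$. The slope $\gamma_\infty$ is zero or the gap of a policy with approximate decoys (Theorem 6.4).
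   **Context:** We know of no earlier result excluding intermediate rates, such as $K^{2/3}$, for this algorithm.
4. With a policy gap and a unique optimal occupancy, regret is almost surely bounded or linear (Theorem 6.5).
   **Context:** The earlier margin bound is polylogarithmic and assumes closure and finite leverage.

## Abstract

We analyze least-squares value iteration without exploration in episodic linear Bellman-complete MDPs with finitely many actions. Among bounded-reward environments indistinguishable under a policy, the infimum of the optimal value equals the best value among the policies it covers. We deduce that GREEDY-LSVI improves until its own data cover nothing better. Its regret is almost surely linear or $\widetilde O(\sqrt K)$, and the linear case requires approximate decoys. No diversity, closure, leverage or margin condition is needed.

## 1 Introduction

A greedy learner collects data only where its current estimate sends it. Guarantees for such learners usually require those data to reveal every action comparison, with uniform conditioning. *What does pure exploitation achieve without this requirement?*

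Two observations answer the question. First, greedy value iteration competes with every policy covered by its data, and the data always cover the learner's own average past behavior. The average value is therefore almost nondecreasing. Second, with finitely many actions, a small change in an occupancy measure cannot shrink its covariance by more than a factor of two in any direction. Behavior with value close to $v$ thus covers a policy with value exactly $v$, with a universal constant. The first observation gives convergence and the second gives the rate. A duality theorem then identifies the possible limits with decoys.

## 2 Related work

Greedy learning succeeds under feature diversity in contextual bandits (Bastani et al., 2021) and linear RL (Civitavecchia and Papini, 2025). Slivkins et al. (2025) introduced decoys and self-identifiability. Their characterization is exact for finite classes and holds up to a margin for infinite bandit classes. Karajgikar et al. (2026) treat finite partial monitoring. The closest work is Saravanan and Salla (2026), whose setting we adopt. Convergence of myopic learners to self-confirming behavior is a classical theme (Borkar and Varaiya, 1979; Easley and Kiefer, 1988).

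Several of our tools have precedents. The comparison with covered policies (Lemmas 5.1 and B.3) is the argument of Song et al. (2023), who assume an offline dataset providing the coverage. Mean-feature coverage and the interpretation of Bellman residuals as reward perturbations appear in Zanette et al. (2021). Hao et al. (2020) and Papini et al. (2021) use the information generated by near-optimal play, under a gap condition. The covering argument for bootstrapped targets follows Jin et al. (2020).

## 3 Preliminaries and setup

### 3.1 MDPs and Bellman completeness

The state space $\mathcal S$ is standard Borel. The action set $\mathcal A$ is finite and ordered, and ties go to the first action. Fix a horizon $H$, an initial law $\mu$, and measurable features $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi_h\|\le1$. Put $\phi_{H+1}=0$ and $v_h^z(s)=\max_a\langle\phi_h(s,a),z\rangle$.

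An MDP with mean rewards $r_h$ and transitions $P_h$ is *linear Bellman complete* if, for every $h$ and $z\in\mathbb R^d$, some $T_hz\in E_h:=\operatorname{span}\phi_h(\mathcal S\times\mathcal A)$ satisfies
$$\langle\phi_h,T_hz\rangle=r_h+P_hv^z_{h+1}.$$
Its optimal $Q$-functions are then linear. Let $\mathcal M_b$ be the class of such MDPs with bounded rewards, and $\mathcal M$ the subclass with rewards in $[0,1]$. The true environment is $M^\star\in\mathcal M$, and all notation refers to it unless marked otherwise.

Norms on $E_h$ are equivalent. Hence some $B\ge1$ satisfies $\|z\|\le B\sup_{s,a}|\langle\phi_h(s,a),z\rangle|$ for all $h$ and $z\in E_h$. It follows that $T_h$ is $B$-Lipschitz and
$$\|T_hz\|\le B(1+\|z\|).\tag{1}$$

For $w=(w_1,\dots,w_H)$, with $w_{H+1}=0$, define the residual $e_h(w)=w_h-T_hw_{h+1}$. Let $\pi^w$ be the greedy policy of $w$, and let $\Pi$ be the set of these policies. Let $\overline\Pi$ be the set of pointwise limits of sequences in $\Pi$. For finite $\mathcal S$, $\overline\Pi=\Pi$.

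### 3.2 Occupancy measures

Under a policy $\pi$, let $\rho_h^\pi$ be the law of $S_h$ and $q_h^\pi$ the law of $(S_h,A_h)$. Let $\mathcal D$ be the set of tuples $q^\pi=(q_h^\pi)_h$ over randomized Markov policies. For $q\in\mathcal D$, define
$$V(q)=\sum_h\int r_h\,dq_h,\qquad m_h(q)=\int\phi_h\,dq_h,\qquad \Sigma_h(q)=\int\phi_h\phi_h^\top dq_h .$$
We write $\pi$ for $q^\pi$ in these expressions. Put $V^\star=\max_{\mathcal D}V$ and $\mathrm{gap}(q)=V^\star-V(q)$. The value-to-go of $\pi$ is $V_h^\pi(s)$.

Give $\mathcal D$ the weakest topology making $q\mapsto\int f\,dq_h$ continuous for every $h$ and every bounded measurable $f$.

**Lemma 3.1 (Compactness).**

1. $\mathcal D$ is convex, compact and metrizable.
2. Every sequence in $\Pi$ has a pointwise convergent subsequence.
3. If deterministic policies satisfy $\pi_h^{(n)}(s)\to\pi_h(s)$ for all $h$ and $\rho_h^\pi$-a.e. $s$, then $q^{\pi^{(n)}}\to q^\pi$.

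Thus $\mathcal G=\{q^\pi:\pi\in\overline\Pi\}$ is the closure of $\{q^\pi:\pi\in\Pi\}$, and it is compact. The proof is in Appendix B.

### 3.3 GREEDY-LSVI

Fix $\lambda>0$ and write $\phi_{i,h}=\phi_h(S_{i,h},A_{i,h})$. Before episode $k$, form
$$\Lambda_{k,h}=\lambda I+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top,\qquad \widehat T_{k,h}z=\Lambda_{k,h}^{-1}\sum_{i<k}\phi_{i,h}\big(R_{i,h}+v^z_{h+1}(S_{i,h+1})\big).$$
GREEDY-LSVI sets $w_h^k=\widehat T_{k,h}w_{h+1}^k$ for $h=H,\dots,1$ and plays $\pi^k=\pi^{w^k}$. There is no clipping and no warm start. Its regret is $\mathrm{Reg}(K)=\sum_{k\le K}\mathrm{gap}(\pi^k)$.

An *implementation with tolerance* $\sigma\ge0$ may choose, as a function of the past, any $w^k$ with
$$\|w_h^k-\widehat T_{k,h}w^k_{h+1}\|_{\Lambda_{k,h}}\le\sigma\sqrt\lambda\quad\text{for all }h.\tag{2}$$
Equivalently, each ridge objective is within $\sigma^2\lambda$ of its minimum. The exact algorithm is the case $\sigma=0$.

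## 4 Decoys and decoy-freedom

Call $M'$ *$\pi$-equivalent* if $\pi$ has the same trajectory law, rewards included, in $M'$ and $M^\star$.

**Definition 4.1 (Decoys).** A suboptimal policy $\pi$ has a *decoy* if it is optimal in some $\pi$-equivalent $M'\in\mathcal M_b$. It has *approximate decoys* if, for every $\varepsilon>0$, it is $\varepsilon$-optimal in some such $M'$.

**Definition 4.2 (Decoy-freedom).** $M^\star$ is *decoy-free* if no suboptimal $\pi\in\overline\Pi$ has a decoy. It is *strongly decoy-free* if none has approximate decoys.

For comparison, we recall the three hypotheses of Saravanan and Salla (2026). Put $\Delta_h^\pi(s,a)=\phi_h(s,a)-\phi_h(s,\pi_h(s))$ and $\Gamma_h(\pi)=\mathbb E_{S\sim\rho_h^\pi}\sum_a\Delta_h^\pi(S,a)\Delta_h^\pi(S,a)^\top$.

- **Self-identifiability:** no suboptimal $\pi\in\Pi$ has a decoy in $\mathcal M$.
- **Closure:** if $\mathrm{Null}\,\Sigma_h(\pi)\not\subseteq\mathrm{Null}\,\Gamma_h(\pi)$ for some $h$, then $\pi$ is optimal in a $\pi$-equivalent member of $\mathcal M$.
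- **Finite leverage:** some $L<\infty$ bounds $\|\Delta_h^\pi(S,a)\|_{\Sigma_h(\pi)^\dagger}$ almost surely, for all $\pi\in\Pi$, $h$ and $a$.

GREEDY-LSVI never uses the interval $[0,1]$. Once closure is dropped, excluding decoys in $\mathcal M$ alone does not prevent linear regret (Proposition 6.6). This is why we work with $\mathcal M_b$.

## 5 Exact geometric characterization of decoys

### 5.1 On-policy geometry: covered policies

For $\kappa\ge1$, say that $q$ *$\kappa$-covers* $p$ if
$$|\langle m_h(p),z\rangle|\le\kappa\|z\|_{\Sigma_h(q)}\quad\text{for all }h,z.$$
Say that $q$ *covers* $p$ if this holds for some $\kappa$, that is, if $m_h(p)\in\mathrm{Range}\,\Sigma_h(q)$ for all $h$. By Jensen's inequality, every $q$ $1$-covers itself. Define
$$J(q)=\max\{V(p):p\in\mathcal D,\ q\text{ covers }p\}.$$
The maximum exists by Lemma 3.1, and $V(q)\le J(q)\le V^\star$.

**Lemma 5.1 (Telescoping).** For every $w$ and every $p\in\mathcal D$,
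$$\int v_1^{w_1}d\mu\ \ge\ V(p)+\sum_h\langle m_h(p),e_h(w)\rangle .$$
Equality holds exactly when, at each stage, $p_h$-almost every action maximizes $\langle\phi_h(s,\cdot),w_h\rangle$.

*Proof.* By the definition of $T_h$,
$$\int r_h\,dp_h+\langle m_h(p),e_h(w)\rangle=\int\langle\phi_h,w_h\rangle\,dp_h-\int v_{h+1}^{w_{h+1}}dp_{h+1},$$
where the last term is zero for $h=H$. Summing over $h$, the two sides of the claim differ by $\sum_h\int(v_h^{w_h}-\langle\phi_h,w_h\rangle)\,dp_h$. Each integrand is nonnegative. ∎

### 5.2 Main characterization theorem

**Theorem 5.2 (Decoy duality).** Let $\pi$ be a suboptimal deterministic Markov policy.

1. **(Value identity)** We have
$$\inf\{V^\star_{M'}:M'\in\mathcal M_b\text{ is }\pi\text{-equivalent}\}=J(\pi).$$
Hence $\pi$ has approximate decoys if and only if it covers no better policy.
2. **(Exact decoys)** The following are equivalent.
   - (a) $\pi$ has a decoy.
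   - (b) There is $w$ such that, for all $h$, $e_h(w)\in\mathrm{Null}\,\Sigma_h(\pi)$ and $\pi_h(s)$ maximizes $\langle\phi_h(s,\cdot),w_h\rangle$ for $\rho_h^\pi$-a.e. $s$.
   - (c) For each $h$ separately, some $w_h$ satisfies, for $\rho_h^\pi$-a.e. $s$ and all $a$,
$$\langle\phi_h(s,\pi_h(s)),w_h\rangle=V_h^\pi(s),\qquad\langle\Delta_h^\pi(s,a),w_h\rangle\le0.\tag{3}$$
3. **(Attainment)** If $\mathcal S$ is finite, a policy with approximate decoys has a decoy.

The solutions of the equality in (3), if any, form a coset of $\mathrm{Null}\,\Sigma_h(\pi)$. So it is not enough for a null direction to change an action comparison. It must remove every positive advantage at once.

*Proof.* Write $N_h=\mathrm{Null}\,\Sigma_h(\pi)$. Note that $u\in N_h$ if and only if $\langle\phi_h,u\rangle=0$ holds $q_h^\pi$-a.e.

*Part 1, lower bound.* Let $M'$ be $\pi$-equivalent, with optimal $Q$-functions $\langle\phi_h,w_h\rangle$. Regular conditional laws are a.e. unique, so the reward and transition kernels of $M'$ and $M^\star$ agree $q_h^\pi$-a.e. The Bellman equation of $M'$ therefore gives
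$$e_h(w)\in N_h\quad\text{for all }h.\tag{4}$$
If $\pi$ covers $p$, then $m_h(p)\perp N_h$. Lemma 5.1 gives $V^\star_{M'}=\int v_1^{w_1}d\mu\ge V(p)$.

*Part 1, upper bound.* For $u\in\prod_hN_h$, form $M^u$ by adding $\langle\phi_h,u_h\rangle$ to the stage-$h$ rewards of $M^\star$. Then $M^u\in\mathcal M_b$ is $\pi$-equivalent, and
$$V^\star_{M^u}=\max_{p\in\mathcal D}\Big[V(p)+\sum_h\langle m_h(p),u_h\rangle\Big].\tag{5}$$
The set $\{(V(p),(\mathrm{proj}_{N_h}m_h(p))_h):p\in\mathcal D\}$ is compact and convex. For $\varepsilon>0$ it omits the point $(J(\pi)+\varepsilon,0)$. Strict separation gives $\alpha\in\mathbb R$ and $u\in\prod_hN_h$ with
$$\alpha V(p)+\sum_h\langle m_h(p),u_h\rangle<\alpha(J(\pi)+\varepsilon)\quad\text{for all }p.$$
Taking $p$ to attain $J(\pi)$ shows $\alpha>0$. By (5), $V^\star_{M^{u/\alpha}}<J(\pi)+\varepsilon$. The statement about approximate decoys follows because $\pi$ has value $V(\pi)$ in every $\pi$-equivalent model.

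*Part 2.* Assume (a), and let $w$ represent the decoy's optimal $Q$-functions. Then (4) holds and $\int v_1^{w_1}d\mu=V(\pi)$. So Lemma 5.1 is an equality at $p=q^\pi$, which gives (b).

Assume (b). By backward induction, $M^{e(w)}$ has optimal $Q$-functions $\langle\phi_h,w_h\rangle$. By Lemma 5.1 its optimal value is $V(\pi)$, which gives (a).

Conditions (b) and (c) contain the same maximizing requirement. Under it, $f_h(s):=\langle\phi_h(s,\pi_h(s)),w_h\rangle$ equals $v_h^{w_h}(s)$ for $\rho_h^\pi$-a.e. $s$. Then (4) says that $f_h=r_h+P_hf_{h+1}$ almost surely along $\pi$, for all $h$. By backward induction, this is equivalent to $f_h=V_h^\pi$ almost surely for all $h$.

*Part 3.* For finite $\mathcal S$, (5) is a maximum of finitely many affine functions of $u$. It therefore attains its infimum $J(\pi)$. ∎

### 5.3 Prescribing the reward interval

Suppose constants lie in the feature span at every stage. For $t>0$, the map $R\mapsto\frac12+t(R-\frac12)$ is then a bijection of $\mathcal M_b$ that preserves equivalence and optimality. It sends any given model into $\mathcal M$ once $t$ is small. So (3) also characterizes decoys inside $\mathcal M$, up to the units in which rewards are measured.

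With the units fixed, there is no polynomial-time criterion unless P = NP.

**Proposition 5.3.** For finite MDPs with $H=2$ and $|\mathcal A|=2$, it is NP-hard to decide whether a given suboptimal $\pi\in\Pi$ has a decoy in $\mathcal M$.

The proof is in Appendix A. For finite MDPs, (3) is a linear program.

## 6 Regret consequences for GREEDY-LSVI

For $\delta\in(0,1)$, define
$$\ell_k=25d\log\frac{3kH}{\delta},\qquad c_k=B+\sigma+\sqrt{\frac{\ell_k}{\min(\lambda,\lambda^2)}},\qquad W_k=(3c_k)^H,$$
$$\beta_k=W_k\sqrt{2\lambda+\ell_k},\qquad\Psi_k=8dH^2\beta_k^2\log(1+k).$$
For fixed $\lambda$, $\Psi_K=O(\log^{H+2}K)$. For $\lambda=\ell_K$, we have $W_K=W:=(3(B+\sigma+1))^H$ and $\Psi_K\le(HW\ell_K)^2$.

### 6.1 Failure: every decoy is a trap

**Theorem 6.1.** Suppose a suboptimal $\pi\in\overline\Pi$ has a decoy. There is $\sigma=\sigma(M^\star,\pi)$ with the following property. For every $K$ and $\delta$, with $\lambda=\ell_K$, some implementation with tolerance $\sigma$ satisfies
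$$\mathrm{Reg}(K)\ge K\,\mathrm{gap}(\pi)-1$$
with probability at least $1-2\delta$.

### 6.2 Success: decoy-freedom suffices

The following lemma replaces the leverage assumption.

**Lemma 6.2 (Automatic coverage).**

1. Every $p\in\mathcal D$ has an open neighborhood $U_p$ on which $\Sigma_h(q)\succeq\frac12\Sigma_h(p)$ for all $h$.
2. For every $v\in V(\mathcal D)$ there is $\varepsilon_v>0$ such that each $q$ with $|V(q)-v|<\varepsilon_v$ $\sqrt2$-covers some $p$ with $V(p)=v$.

*Proof.* Let $F=\mathrm{Range}\,\Sigma_h(p)$ and $A(q)=\int\phi_h\phi_h^\top\mathbf 1\{\phi_h\in F\}\,dq_h$. This matrix is continuous in $q$, vanishes on $F^\perp$, and satisfies $A(q)\preceq\Sigma_h(q)$. Since $\phi_h\in F$ holds $p_h$-a.e., $A(p)=\Sigma_h(p)$, which is positive definite on $F$. Hence $A(q)\succeq\frac12\Sigma_h(p)$ near $p$. This proves part 1.

For part 2, let $U$ be the union of the $U_p$ with $V(p)=v$. The function $|V-v|$ is positive on the compact set $\mathcal D\setminus U$, so it is at least some $\varepsilon_v>0$ there. Any $q\in U_p$ $\sqrt2$-covers $p$, because $p$ $1$-covers itself. ∎

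**Theorem 6.3 (Regret without closure or leverage).** Fix any tolerance $\sigma\ge0$. Assume either

1. $M^\star$ is strongly decoy-free and $\lambda>0$ is arbitrary; or
2. $M^\star$ is decoy-free and $\lambda=\ell_K$.

There is $C=C(M^\star,\sigma)$ such that every implementation satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)\le\sqrt{2K\Psi_K}+C\Psi_K,\qquad\sum_{k\le K}\mathrm{gap}(\pi^k)^2\le C\Psi_K .$$

With $\lambda=\ell_K$, Theorems 6.1 and 6.3 form an exact dichotomy. On a decoy-free instance, every implementation with any fixed tolerance has regret $O(\sqrt K\log K)$. On every other instance, some fixed tolerance permits linear regret.

### 6.3 A regret law for every instance

Let $\mathfrak G$ be the set of gaps of suboptimal policies in $\overline\Pi$ that have approximate decoys.

**Theorem 6.4 (Linear or square-root).** Fix any $M^\star\in\mathcal M$ and $\lambda>0$, and run GREEDY-LSVI. Almost surely there is a random $\gamma_\infty\in\{0\}\cup\mathfrak G$ such that
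$$\sum_{k\le K}\big|\mathrm{gap}(\pi^k)-\gamma_\infty\big|=O\big(\sqrt K\log^{1+H/2}K\big).$$
The implied constant may depend on the run. Moreover, $\mathfrak G$ is well ordered, so it is countable and bounded away from zero.

### 6.4 Bounded regret under a policy gap

Suppose every suboptimal $\pi\in\Pi$ has $\mathrm{gap}(\pi)\ge\gamma>0$. This is automatic for finite $\mathcal S$. It also follows from the witnessed margin of Saravanan and Salla (2026), by the performance-difference identity, with $\gamma=p_0\gamma_0$ in their notation. Under its hypotheses, Theorem 6.3 then gives $\mathrm{Reg}(K)\le C\Psi_K/\gamma$. A unique optimum removes the logarithms.

**Theorem 6.5 (Bounded or linear).** Assume this policy gap, and assume $V$ has a unique maximizer $q^\star\in\mathcal D$. For any fixed $\lambda>0$, almost surely on $\{\gamma_\infty=0\}$, GREEDY-LSVI plays only finitely many suboptimal episodes.

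**Proposition 6.6 (Comparison and sharpness).**

1. Self-identifiability, closure and finite leverage together imply strong decoy-freedom.
2. Some strongly decoy-free instance violates both closure and finite leverage.
3. On some self-identifiable instance, GREEDY-LSVI has regret $3K/4$.
4. For every $\eta\in(0,\frac12)$ and fixed $\lambda$, some strongly decoy-free instance has $\mathbb E\,\mathrm{Reg}(K)=\Omega(K^{1/2-\eta})$.

## 7 Discussion and limitations

Conditioning of the covariances affects how long greedy learning takes to approach its limit. It cannot make the regret exponent lie strictly between $1/2$ and $1$.

Our bounds are not uniform over instances. The constant $C$ comes from compactness, and $\Psi_K$ is exponential in $H$. Saravanan and Salla (2026) state polynomial constants under their stronger hypotheses. We do not use their confidence bound, because its proof (their Lemma S.5.4) invokes $a^\top Aa\le\|a\|_\infty^2\operatorname{tr}A$, which fails when $a$ and $A$ have all entries equal to one.

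Theorem 6.1 uses an unfavorable choice within the tolerance. Some such qualification is necessary, since the exact algorithm can miss a decoy entirely (their Proposition S.8.3). For fixed $\lambda$ and infinite $\mathcal S$, we leave open whether approximate decoys alone can trap the exact algorithm.

## 8 Conclusion

A suboptimal policy has approximate decoys exactly when it covers no better policy. The average value of GREEDY-LSVI converges, at rate $\widetilde O(K^{-1/2})$, to the value of such a policy or to the optimum.

## A Proof of Proposition 5.3

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Given triples $C\subseteq[n]$, it asks for $x\in\{0,1\}^n$ with $\sum_{i\in C}x_i=1$ for every triple. Let $f_0$ and $f_i^\pm$, $i\in[n]$, be the standard basis of $\mathbb R^{2n+1}$.

At stage 2, both actions share a feature. The states are:

- $z_i^\pm$, with feature $f_i^\pm$;
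- $z_i$, with feature $\frac12(f_i^++f_i^-)$;
- $z_C$, with feature $\frac13\sum_{i\in C}f_i^+$;
- a sink, with feature $0$.

Stage-2 rewards are deterministic and equal $\langle\phi_2,\theta\rangle$, with $\theta_i^+=\frac13$ and $\theta_i^-=\frac23$. Stage 1 has zero rewards and the following transitions.

| State, action | Feature | Next state |
|---|---|---|
| $s_i$, first | $0$ | sink |
| $s_i$, second | $f_i^+$ | $z_i^+$ |
| $t_i$, either | $f_i^-$ | $z_i^-$ |
| $u_i$, either | $\frac12(f_i^++f_i^-)$ | $z_i$ |
| $s_0$, either | $f_0$ | a uniform $z_C$ |

Unspecified features are zero, and unspecified transitions lead to the sink. Let $\mu$ be uniform on $s_0$ and all $s_i,u_i$.

Since stage-2 actions share features, stage-1 completeness says exactly that the mean reward and the mean next feature are linear in $\phi_1$. This holds here. The policy $\pi=\pi^0$ always takes the first action, and it is suboptimal at each $s_i$.

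Suppose $\pi$ has a decoy in $\mathcal M$, with stage-2 parameter $\vartheta$. Then $\vartheta_i^\pm\in[0,1]$, and equivalence gives
$$\vartheta_i^++\vartheta_i^-=1,\qquad\sum_{i\in C}\vartheta_i^+=1 .$$
Let $b_i^+$ and $b_i^-$ be the decoy's mean next features from $(s_i,\text{second})$ and from $t_i$. Linearity and equivalence at $u_i$ give $b_i^++b_i^-=f_i^++f_i^-$. Both vectors are nonnegative with coordinate sum at most one, so $b_i^+$ is a convex combination of $f_i^+$ and $f_i^-$.

The policy $\pi$ earns zero from $s_i$, so its optimality forces $\langle b_i^+,\vartheta\rangle=0$. Thus $\vartheta_i^+\in\{0,1\}$, and $x_i=\vartheta_i^+$ is a solution.

Conversely, given a solution $x$, set $\vartheta_i^+=x_i$ and $\vartheta_i^-=1-x_i$. Whenever $x_i=1$, swap the destinations of $(s_i,\text{second})$ and $t_i$. The resulting model lies in $\mathcal M$, is $\pi$-equivalent, and makes $\pi$ optimal. ∎

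## B Auxiliary lemmas

**Proof of Lemma 3.1.** *Part 1.* Every occupancy satisfies, for measurable $A\subseteq\mathcal S$,
$$q_1(A\times\mathcal A)=\mu(A),\qquad q_{h+1}(A\times\mathcal A)=\int P_h(A\mid\cdot)\,dq_h .$$
Conversely, any nonnegative solution is the occupancy of the policy given by its conditional action probabilities. So $\mathcal D$ is convex.

Let $q^{\mathrm u}$ be the occupancy of the uniformly random policy. By induction, $q_h\le|\mathcal A|^hq_h^{\mathrm u}$ for all $q\in\mathcal D$. Taking densities identifies $\mathcal D$ with a bounded closed convex subset of the separable Hilbert space $\prod_hL^2(q_h^{\mathrm u})$. Such a set is weakly compact and weakly metrizable. Its weak topology is ours, since bounded functions are dense in $L^2$.

*Part 2.* It suffices to show that any sequence $(z_n)$ in $\mathbb R^d$ has a subsequence along which $\operatorname{sign}\langle z_n,x\rangle$ is eventually constant for every $x$. We induct on the dimension. The claim is trivial if $z_n=0$ infinitely often. Otherwise pass to a subsequence with $z_n/\|z_n\|\to z$. This settles all $x\notin z^\perp$. Now apply the induction hypothesis to the projections of $z_n$ onto $z^\perp$.

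*Part 3.* Couple the two trajectories until their first different action. They separate with probability at most $\sum_h\rho_h^\pi\{\pi_h^{(n)}\ne\pi_h\}$, which tends to zero by dominated convergence. ∎

Let $\mathcal C$ be the closed convex hull of $\mathcal G$ in $\mathcal D$.

**Lemma B.1 (Purification).** If $q\in\mathcal C$ and $J(q)=V(q)$, then some $\pi\in\overline\Pi$ has $J(\pi)=V(\pi)=V(q)$.

*Proof.* The map $(V,\Sigma_1,\dots,\Sigma_H)$ is continuous and affine, with finite-dimensional range. The image of $\mathcal G$ is compact, so its convex hull is compact. The image of $q$ is therefore a finite convex combination, with positive weights, of images of points of $\mathcal G$.

One of these points, $p$, has $V(p)\ge V(q)$. Also $\mathrm{Range}\,\Sigma_h(p)\subseteq\mathrm{Range}\,\Sigma_h(q)$ for all $h$. Hence $V(q)\le V(p)\le J(p)\le J(q)=V(q)$. ∎

**Lemma B.2 (Concentration).** Let $\mathcal I$ be a set of episodes whose membership is decided before each episode starts. Let $\mathcal I_n$ be its first $n-1$ elements, or all of them if there are fewer. Define
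$$X=\sum_{i\in\mathcal I_n}\phi_{i,h}\phi_{i,h}^\top,\qquad G=I+\sum_{i\in\mathcal I_n}\Sigma_h(\pi^i),$$
$$Z(z)=\sum_{i\in\mathcal I_n}\phi_{i,h}\big(R_{i,h}+v_{h+1}^z(S_{i,h+1})-\langle\phi_{i,h},T_hz\rangle\big).$$
With probability at least $1-\delta$, for all $n$, $h$ and $z$,
$$\|Z(z)\|_{(I+X)^{-1}}\le(1+\|z\|)\sqrt{\ell_n},\qquad G\preceq2X+\ell_nI.$$

*Proof.* Fix $n,h$ and a $1/n$-net of the unit sphere of size at most $(3n)^d$. Put $\delta'=\delta/(6Hn^2(3n)^d)$ and $t=d\log(3nH/\delta)\ge1$. Then $\log(1/\delta')\le3t$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $x_i$ and conditionally $1$-sub-Gaussian noise $\xi_i$, it states that with probability $1-\delta'$, at all times,
$$\Big\|\sum x_i\xi_i\Big\|^2_{(I+\sum x_ix_i^\top)^{-1}}\le\log\det\Big(I+\sum x_ix_i^\top\Big)+2\log\frac1{\delta'} .$$
For $x_i=\phi_{i,h}\mathbf 1\{i\in\mathcal I_n\}$, the right side is at most $7t$. Apply this to the reward noise. Apply it also, at each net point $z$, to
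$$\zeta_i(z)=v_{h+1}^z(S_{i,h+1})-(P_hv_{h+1}^z)(S_{i,h},A_{i,h}).$$

The function $\zeta_i$ is $2$-Lipschitz, and $\|\sum x_ib_i\|_{(I+X)^{-1}}\le(\sum_{i\in\mathcal I_n}b_i^2)^{1/2}$ for all reals $b_i$. So passing from the net to the sphere adds at most $2$. Since $\sqrt{7t}+2\le\sqrt{\ell_n}$ and $\zeta_i$ is positively homogeneous, the first claim follows.

For the second claim, fix a net point $z$ and let $Y_i=\langle x_i,z\rangle^2\in[0,1]$. Let $\bar Y_i$ be its conditional mean at the start of episode $i$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_i(\bar Y_i/2-Y_i)$ is a supermartingale. Ville's inequality gives $z^\top(G-I-2X)z\le6t$ with probability $1-\delta'$.

This matrix has norm at most $2n$, so passing to the sphere adds at most $4$. Thus $G\preceq2X+(6t+5)I\preceq2X+\ell_nI$. The total failure probability is at most $\sum_n\delta/(2n^2)\le\delta$. ∎

Let $\mathcal E$ be the event of Lemma B.2 for the set of all episodes, and write $G_{k,h}$ for $G$ with $n=k$. Define
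$$\bar q_n=\frac1n\sum_{k\le n}q^{\pi^k},\qquad x_k=\sum_h\|e_h(w^k)\|_{\Sigma_h(\pi^k)},\qquad y_n=x_{n+1}+\frac{H\beta_{n+1}}{\sqrt n}.$$

**Lemma B.3 (Competing with covered policies).** On $\mathcal E$, every implementation with tolerance $\sigma$ satisfies the following.

1. $\|w_h^k\|\le W_k$ and $\|e_h(w^k)\|_{G_{k,h}}\le\beta_k$.
2. $\sum_{k\le K}x_k^2\le\Psi_K$ and $\sum_{n<K}y_n^2\le\Psi_K$.
3. If $\bar q_n$ $\kappa$-covers $p$, then $V(\pi^{n+1})\ge V(p)-\kappa y_n$.

*Proof.* *Part 1.* Drop the indices on $\Lambda$ and $\widehat T$. We have $\widehat Tz-T_hz=\Lambda^{-1}(Z(z)-\lambda T_hz)$ and $\Lambda\succeq\min(1,\lambda)(I+X)$. Lemma B.2 and (1) give
$$\|\widehat Tz-T_hz\|_\Lambda\le\sqrt\lambda\,(c_k-\sigma)(1+\|z\|).\tag{6}$$
With (2), this yields $\|e_h(w^k)\|_\Lambda\le\sqrt\lambda\,c_k(1+\|w_{h+1}^k\|)$. Using $\Lambda\succeq\lambda I$ and (1),
$$1+\|w_h^k\|\le3c_k(1+\|w_{h+1}^k\|).$$
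Backward induction gives $\|w_h^k\|\le W_k$ and $\|e_h(w^k)\|_\Lambda\le\sqrt\lambda\,W_k$. To finish, use $G_{k,h}\preceq(2+\ell_k/\lambda)\Lambda$.

*Part 2.* Let $\tau_k=\operatorname{tr}(G_{k,h}^{-1}\Sigma_h(\pi^k))\le1$. Then
$$\|e_h(w^k)\|^2_{\Sigma_h(\pi^k)}\le\beta_k^2\tau_k,\qquad\tau_k\le2\log(1+\tau_k)\le2\log\frac{\det G_{k+1,h}}{\det G_{k,h}}.$$
Telescoping and Cauchy–Schwarz over $h$ give $\sum_{k\le K}x_k^2\le2dH^2\beta_K^2\log(1+K)$. The bound for $y_n$ follows from $\sum_{n<K}1/n\le2\log(1+K)$.

*Part 3.* Apply Lemma 5.1 with $w=w^{n+1}$, once to $p$ and once, with equality, to $\pi^{n+1}$. This gives
$$V(p)-V(\pi^{n+1})\le\sum_h\langle m_h(\pi^{n+1})-m_h(p),e_h(w)\rangle\le x_{n+1}+\kappa\sum_h\|e_h(w)\|_{\Sigma_h(\bar q_n)}.$$
Now use $n\Sigma_h(\bar q_n)\preceq G_{n+1,h}$ and part 1. ∎

## C Proof of Theorem 6.1

Take $w$ from Theorem 5.2(2b), and take $z^{(n)}$ with $\pi^{z^{(n)}}\to\pi$ pointwise. Put
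$$w^{(n)}=w+\frac{z^{(n)}}{n(1+\max_h\|z_h^{(n)}\|)}.$$
Suppose $\pi_h(s)$ maximizes the $w$-score and equals $\pi_h^{z^{(n)}}(s)$. The maximizers for $w^{(n)}$ are then the common maximizers for $w$ and $z^{(n)}$, and $\pi_h(s)$ is the first of them.

By Lemma 3.1(3), the occupancies of $\pi^{w^{(n)}}$ converge to $q^\pi$. Also $e_h(w^{(n)})\to e_h(w)\in\mathrm{Null}\,\Sigma_h(\pi)$. So some $w'=w^{(n)}$ satisfies
$$\mathrm{gap}(\pi^{w'})\ge\mathrm{gap}(\pi)-\frac1K,\qquad K\sum_h\|e_h(w')\|^2_{\Sigma_h(\pi^{w'})}\le\delta .$$

Let $D=2+\max_h\|w_h\|$, so that $1+\|w_h'\|\le D$. Set $\sigma=2(1+B)D$. The implementation outputs $w'$ whenever (2) allows it, and the exact solution otherwise.

Sum $\langle\phi_{i,h},e_h(w')\rangle^2$ over all stages and all episodes $i\le K$ that use $w'$. By Markov's inequality, this sum is at most $1$ with probability at least $1-\delta$. Work on this event and on $\mathcal E$, and suppose $w'$ was used in every episode before $k\le K$. By (1) and $\lambda\ge1$,
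$$\|e_h(w')\|_{\Lambda_{k,h}}\le\sqrt\lambda\,(\|e_h(w')\|+1)\le(1+B)D\sqrt\lambda .$$
Since $\lambda=\ell_K$, (6) bounds $\|\widehat T_{k,h}w'_{h+1}-T_hw'_{h+1}\|_{\Lambda_{k,h}}$ by the same quantity. So $w'$ satisfies (2) in episode $k$. By induction it is used in all $K$ episodes. ∎

## D Proofs for the upper bounds

Work on $\mathcal E$ and put $a_n=V(\bar q_n)$. Then $a_{n+1}-a_n=(V(\pi^{n+1})-a_n)/(n+1)$. Since $\bar q_n$ $1$-covers itself, Lemma B.3(3) gives
$$a_{n+1}\ge a_n-\frac{y_n}{n+1}.\tag{7}$$
For $v\in V(\mathcal D)$, Lemmas 6.2(2) and B.3(3) give
$$|a_n-v|<\varepsilon_v\quad\Longrightarrow\quad V(\pi^{n+1})\ge v-\sqrt2\,y_n.\tag{8}$$

**Proof of Theorem 6.3.** Let $\varepsilon=\varepsilon_{V^\star}$. It suffices to find $N'\le C'\Psi_K$, with $C'=C'(M^\star,\sigma)$, such that
$$\mathrm{gap}(\bar q_n)<\varepsilon\quad\text{for }N'\le n<K.\tag{9}$$
Indeed, (8) and Lemma B.3(2) then give $\mathrm{Reg}(K)\le HN'+\sqrt{2K\Psi_K}$ and $\sum_k\mathrm{gap}(\pi^k)^2\le H^2N'+2\Psi_K$.

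*Case 1.* The set $\mathcal C'=\{q\in\mathcal C:\mathrm{gap}(q)\ge\varepsilon/2\}$ is compact. By strong decoy-freedom, Theorem 5.2(1) and Lemma B.1, each $q\in\mathcal C'$ covers a strictly better occupancy. By Lemma 6.2(1) and continuity of $V$, that occupancy is uniformly covered, and uniformly better, on a neighborhood of $q$. A finite subcover gives $\kappa\ge1$ and $b>0$ such that each $q\in\mathcal C'$ $\kappa$-covers some $p$ with $V(p)\ge V(q)+b$.

Let $N=\lceil4\kappa^2\Psi_K/\varepsilon^2\rceil$. If $N\ge K$, take $N'=K$. Otherwise Cauchy–Schwarz gives
$$\kappa\sum_{n=N}^{K-1}\frac{y_n}{n+1}\le\kappa\sqrt{\Psi_K/N}\le\frac\varepsilon2.\tag{10}$$
Let $N'$ be the first $n\in[N,K]$ with $\mathrm{gap}(\bar q_n)<\varepsilon/2$, or $K$ if there is none. For $N\le n<N'$ we have $\bar q_n\in\mathcal C'$, so $a_{n+1}-a_n\ge(b-\kappa y_n)/(n+1)$. Summing gives
$$b\log\frac{N'+1}{N+1}\le H+\frac\varepsilon2 .$$
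Thus $N'\le C'\Psi_K$. Inequalities (7) and (10) now give (9).

*Case 2.* We claim there is $\eta=\eta(M^\star,W)>0$ such that
$$\max_h\|w_h\|\le W\ \text{ and }\ \mathrm{gap}(\pi^w)\ge\frac\varepsilon2\quad\Longrightarrow\quad\sum_h\|e_h(w)\|_{\Sigma_h(\pi^w)}\ge\eta .$$
Otherwise take a sequence satisfying the hypothesis along which the sum tends to zero. By Lemma 3.1, along a subsequence the parameters converge to some $w$, and their policies converge pointwise to some $\pi\in\overline\Pi$. By continuity, $\mathrm{gap}(\pi)\ge\varepsilon/2$ and $(w,\pi)$ satisfies Theorem 5.2(2b). This contradicts decoy-freedom.

By Lemma B.3(1–2), at most $\Psi_K/\eta^2$ of the first $K$ episodes have gap at least $\varepsilon/2$. Hence $\mathrm{gap}(\bar q_n)\le\varepsilon/2+H\Psi_K/(\eta^2n)$. So (9) holds with $N'=\lfloor2H\Psi_K/(\eta^2\varepsilon)\rfloor+1$. ∎

**Proof of Theorem 6.4.** Since $\delta$ is arbitrary, it suffices to argue on $\mathcal E$. Write $\psi(n)=\log^{1+H/2}(n+1)$, so that $\sqrt{\Psi_n}=O(\psi(n))$.

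*Convergence.* Cauchy–Schwarz on dyadic blocks gives
$$t_N:=\sum_{n\ge N}\frac{y_n}{n+1}\le\sum_{j\ge0}\sqrt{\frac{\Psi_{2^{j+1}N}}{2^jN}}=O\Big(\frac{\psi(N)}{\sqrt N}\Big).$$
By (7), the bounded sequence $a_n-t_n$ is nondecreasing. So $a_n$ converges to some $v\in V(\mathcal D)$, and $a_K\le v+t_K$ for every $K$. Set $\gamma_\infty=V^\star-v$.

*Rate.* The hypothesis of (8) holds from some index $n_0$ on. Therefore
$$\sum_{k\le K}|V(\pi^k)-v|=K(a_K-v)+2\sum_{k\le K}\big(v-V(\pi^k)\big)_+\le Kt_K+2Hn_0+2\sqrt{2K\Psi_K}.$$
This is $O(\sqrt K\,\psi(K))$.

*The limit.* Take a subsequence $\bar q_{n_j}\to q\in\mathcal C$, so that $V(q)=v$. Let $p$ attain $J(q)$, and choose $\kappa$ such that $q$ $\kappa$-covers $p$. For large $j$ and $n_j\le n<2n_j$, Lemma 6.2(1) gives
$$\Sigma_h(\bar q_n)\succeq\tfrac12\Sigma_h(\bar q_{n_j})\succeq\tfrac14\Sigma_h(q).$$
Thus $\bar q_n$ $2\kappa$-covers $p$. Averaging Lemma B.3(3) over these $n$ yields
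$$2a_{2n_j}-a_{n_j}\ge J(q)-2\kappa\sqrt{\Psi_{2n_j}/n_j}.$$
Letting $j\to\infty$ gives $v\ge J(q)$, so $J(q)=V(q)$. Lemma B.1 and Theorem 5.2(1) show that $\gamma_\infty\in\{0\}\cup\mathfrak G$.

*Well-ordering.* A strictly decreasing sequence in $\mathfrak G$ would give policies with $J=V$ whose values increase strictly to some $v'\in V(\mathcal D)$. By Lemma 6.2(2), they would eventually cover an occupancy of value $v'$. This contradicts $J=V$. ∎

**Proof of Theorem 6.5.** Apply Lemma B.2 also to the optimal episodes and to the suboptimal episodes, marked by superscripts $o$ and $s$. All three events hold with probability at least $1-3\delta$. Work on them and on $\{\gamma_\infty=0\}$. Constants $C$ may depend on the run, but not on $k$.

Let $m-1$ be the number of suboptimal episodes before episode $k$. By (8) and the policy gap, $m\le C\Psi_k$. Fix $h$, put $z=w^k_{h+1}$, and write $\Lambda=\lambda I+X^o+X^s$. Then
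$$e_h(w^k)=\Lambda^{-1}Z^o(z)+\Lambda^{-1}\big(Z^s(z)-\lambda T_hz\big).$$
The second term has $(\lambda I+X^s)$-norm at most $C(1+\|z\|)\sqrt{\ell_m}$.

For the first term, features of optimal episodes lie almost surely in $\mathrm{Range}\,\Sigma_h(q^\star)$. Lemma B.2 gives $2X^o\succeq(k-m)\Sigma_h(q^\star)-\ell_kI$. So the eigenvalues of $\lambda I+X^o$ on that range are at least $k/C$. Hence $u=(\lambda I+X^o)^{-1}Z^o(z)$ satisfies
$$\|u\|\le C(1+\|z\|)\sqrt{\ell_k/k}.$$
We have $\Lambda^{-1}Z^o(z)=u-\Lambda^{-1}X^su$. Since $m$ is polylogarithmic in $k$,
$$\|\Lambda^{-1}Z^o(z)\|_{\lambda I+X^s}\le\sqrt{\lambda+m}\,(1+m/\lambda)\|u\|\le C(1+\|z\|).$$

Combining the two terms,
$$\|e_h(w^k)\|_{\lambda I+X^s}\le C(1+\|w_{h+1}^k\|)\sqrt{\ell_m}.$$
The induction of Lemma B.3(1) now gives $\|e_h(w^k)\|^2_{G^s}\le C\ell_m^{H+1}$. Run the determinant argument of Lemma B.3(2) along the suboptimal episodes only. The sum of $x_k^2$ over the first $m$ of them is then at most $C\log^{H+2}(m+1)$.

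On the other hand, (8) gives $\gamma\le\sqrt2\,x_k+o(1)$ in suboptimal episodes. So $x_k\ge\gamma/2$ in all but finitely many of them. The two bounds are incompatible if there are infinitely many. ∎

## E Proof of Proposition 6.6

**Part 1.** Let $\pi\in\Pi$ be suboptimal. Self-identifiability and closure give $\mathrm{Null}\,\Sigma_h(\pi)\subseteq\mathrm{Null}\,\Gamma_h(\pi)$. So $\Delta_h^\pi(S,a)\in\mathrm{Range}\,\Sigma_h(\pi)$ almost surely, and finite leverage gives
$$\Gamma_h(\pi)\preceq|\mathcal A|L^2\,\Sigma_h(\pi).$$
Both sides are continuous in the occupancy, so this extends to every suboptimal $\pi\in\overline\Pi$.

Fix such a $\pi$. We follow the necessity argument of Saravanan and Salla (2026). Let $w^\star$ represent $Q^\star$, and let $w$ represent the optimal $Q$-functions of a $\pi$-equivalent $M'$. Suppose $v_{h+1}^{w_{h+1}}=v_{h+1}^{w^\star_{h+1}}$ almost surely along $\pi$, as is true for $h=H$. Then (4) gives $w_h-w_h^\star\in\mathrm{Null}\,\Sigma_h(\pi)\subseteq\mathrm{Null}\,\Gamma_h(\pi)$.

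The two scores therefore agree on all actions at $\rho_h^\pi$-a.e. state, and so do their maxima. By induction, $V^\star_{M'}=V^\star$. Hence $\pi$ has no approximate decoys.

The three examples below have $H=1$.

**Part 2.** At $s\in[0,1]$, the first action has feature $(0,1,s)/\sqrt2$ and reward $0$. The second has feature $(1,0,0)$ and reward $1$. At one extra state, both actions have feature $(1,0,0)$ and reward $1$. Let $\mu$ be an equal mixture of the extra state, the point $0$, and the uniform law on $[0,1]$.

Every policy covers the optimal one, so the instance is strongly decoy-free. For $t\in[0,1]$, the parameter $(0,t,-1)$ takes the zero-reward action exactly on $[0,t]$. Let $u=(0,0,1)$.

For $t=0$, this policy is suboptimal and $u\in\mathrm{Null}\,\Sigma\setminus\mathrm{Null}\,\Gamma$, so closure fails. For $t>0$, $\Sigma$ is invertible, and the unchosen action at $s$ has
$$\|\Delta\|_{\Sigma^{-1}}\ge|\langle u,\Delta\rangle|/\|u\|_\Sigma\ge s/t .$$
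So the leverage is infinite.

**Part 3.** Take one state and three actions, with features $(1,0)$, $(0,1)$, $(-\frac23,\frac13)$ and deterministic rewards $\frac14$, $1$, $\frac16$. Every model in $\mathcal M$ has a parameter with $\theta_2\ge2\theta_1\ge0$. Matching the reward of either suboptimal action forces $\theta_2\ge\frac12$, so the instance is self-identifiable. By induction, GREEDY-LSVI always has an estimate $(c,0)$ with $c\ge0$, and it always takes the first action.

**Part 4.** We place many contexts near the decision boundary, as in Goldenshluger and Zeevi (2009). At $s\in(0,\frac12]$, the first action has feature $(1,0)$ and a Bernoulli$(\frac12)$ reward. The second has feature $(0,\frac12+s)$ and deterministic reward $\frac12+s$.

Add two states of mass $\frac13$ each. At one, both actions have feature $(1,0)$ and Bernoulli$(\frac12)$ reward. At the other, both have feature $(0,1)$ and reward $1$. The remaining mass has density proportional to $s^{2\eta-1}$. Every covariance dominates $I/3$, so the instance is strongly decoy-free.

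The design matrix is diagonal. The estimate $\hat\theta_2$ is at most $1$ and tends to $1$. The estimate $\hat\theta_1$ is the sum of the first $n_k$ terms of an i.i.d. coin sequence, divided by $\lambda+n_k$, so it tends to $\frac12$. Consequently $n_k/k\to\frac13$ almost surely.

The central limit theorem holds for a randomly indexed i.i.d. sum when the index divided by $k$ converges to a positive constant (Anscombe, 1952). So, for large $k$, the event $\hat\theta_1>\frac12+k^{-1/2}$ has probability bounded below. On this event the policy errs at every $s\le k^{-1/2}$, at a cost $\Omega(k^{-1/2-\eta})$. Summing over $k$ proves the claim. ∎
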